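\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\PP{\mathbf{P}}
\def\Sol{\mathbf{S}}
\def\A{\mathbf{A}}
\def\U{\mathbf{U}}
\def\T{\mathbf{T}}
\def\F{\mathcal{F}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\e{{\rm e}}
\def\ite{{\rm Int}\,}
\def\dist{{\rm dist}}

\begin{document}

\title[The log-barrier without convex representation]{Sharp rates and the weakest qualification for the log-barrier without convex representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a convex function and $\K=\{\x: g_j(\x)\geq0,\ j=1,\ldots,m\}$ a compact convex set, where the $g_j$ need not be concave. Lasserre proved that, under a nondegeneracy condition, stationary points of the log-barrier $\phi_\mu$ accumulate only at global minimizers of $f$ on $\K$ as $\mu\to0$. We find the exact worst-case rate in this theorem, for every modulus of continuity of the gradients $\nabla g_j$. For Lipschitz gradients the optimality gap is $o(\sqrt\mu)$, and nothing better holds even for $C^\infty$ data. For analytic or semialgebraic data the gap is at most $(m+o(1))\mu$, as in convex programming. We then replace nondegeneracy by a strictly weaker condition, which is necessary and sufficient for the convergence of approximate stationary points. Finally, if the $g_j$ are polynomials whose degrees sum to $d$, however degenerate, every minimizer of $\phi_\mu$ has gap at most $2d\mu$, and the constant $2$ is optimal.
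\end{abstract}

\maketitle

\section{Introduction}

This paper is about the problem
\begin{equation}
\label{defpb}
\PP:\quad f^*:=\min_\x\,\{f(\x):\x\in\K\},
\end{equation}
in which $f:\R^n\to\R$ is convex and
\begin{equation}
\label{setk}
\K:=\{\x\in\R^n: g_j(\x)\geq0,\quad j=1,\ldots,m\}
\end{equation}
is compact and convex. The functions $g_j:\R^n\to\R$, called a \emph{representation} of $\K$, are continuously differentiable but need not be concave. Let $\K^\circ$ be the set where all the $g_j$ are positive; Slater's condition says that it is not empty. With $G:=g_1\cdots g_m$ and $\mu>0$, the \emph{log-barrier} of $\PP$ is
\begin{equation}
\label{phimu}
\phi_\mu:=f-\mu\ln G\ \mbox{ on }\K^\circ,\qquad \phi_\mu:=+\infty\ \mbox{ on }\K\setminus\K^\circ .
\end{equation}
Put $\bb:=\nabla\ln G=\sum_j\nabla g_j/g_j$. We call $\x\in\K^\circ$ an \emph{$\epsilon$-stationary point} of $\phi_\mu$ if $\|\xi-\mu\,\bb(\x)\|\leq\epsilon$ for some subgradient $\xi\in\partial f(\x)$, and a \emph{stationary point} if this holds with $\epsilon=0$. As $\phi_\mu$ need not be convex, it can have many stationary points, and a local method may return any of them. So the quantity of interest is
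\[
\Gamma_f(\mu):=\sup\,\{f(\x)-f^*:\ \x\mbox{ is a stationary point of }\phi_\mu\}.
\]

For concave $g_j$, Lagrangian duality gives the classical bound $\Gamma_f(\mu)\leq m\mu$; see Boyd and Vandenberghe \cite[\S11.2]{boyd}. Without concavity that argument is lost. Lasserre \cite{lasserre2}, building on \cite{lasserre1}, showed that one still has $\Gamma_f(\mu)\to0$ for continuously differentiable $f$, under Slater's condition and the nondegeneracy condition
\begin{equation}
\label{dege}
\x\in\K,\ g_j(\x)=0\quad\Longrightarrow\quad\nabla g_j(\x)\neq0\qquad(j=1,\ldots,m).
\end{equation}
Dutta \cite{dutta} extended this to nonsmooth objectives. Durea and Strugariu \cite{durea} related Lasserre's hypotheses to the Mangasarian--Fromovitz condition, and proposed a barrier that depends only on the geometry of $\K$.

The quantitative results that we know of concern other settings. Wright and Orban \cite{wright} estimate local minimizers of $\phi_\mu$ near a solution that satisfies second-order sufficient conditions. For polynomial and definable data, Basu and Mohammad-Nezhad \cite{basu} obtain H\"older rates for the convergence of a central path to its limit, which need not be a minimizer. Hinder and Ye \cite{hinder} bound the cost of reaching an approximate Fritz John point under nonconvex constraints, but their bound on $f(\x)-f^*$ assumes concave $g_j$, as does that of Hamad and Hinder \cite{hamad}. Two questions about Lasserre's theorem thus seem to have remained open. What replaces the bound $m\mu$? And how much of (\ref{dege}) is needed?

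\medskip
{\bf Contribution.} We answer both questions, for convex $f$ that need not be differentiable.

\begin{itemize}
\item Under (\ref{dege}), or a more general matrix form of it, we prove that
\[
\Gamma_f(\mu)=o(R(\mu)),\qquad R(\mu):=\inf_{t>0}\,\{\mu/t+\omega(t)\},
\]
where $\omega$ is a modulus of continuity of the constraint gradients (Theorem \ref{th-main}). This is $o(\mu^{\alpha/(1+\alpha)})$ for $\alpha$-H\"older gradients and $o(\sqrt\mu)$ for Lipschitz gradients. No second-order, uniqueness or strict complementarity assumption is made.

\item This rate is optimal for every $\omega$, already for local minimizers of $\phi_\mu$, a linear objective and $n=m=2$. The rate $o(\sqrt\mu)$ remains optimal for $C^\infty$ constraints (Theorem \ref{th-sharp}). In contrast, $\Gamma_f(\mu)\leq(m+o(1))\mu$ for analytic or semialgebraic data (Theorem \ref{th-main}).

\item We characterize the representations for which approximate stationary points always accumulate at minimizers (Theorem \ref{th-exact}). They include several classes in which $\nabla g_j$ vanishes on the boundary of $\K$ (Proposition \ref{prop-classes}).

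\item For polynomial $g_j$, with no nondegeneracy at all, minimizers of $\phi_\mu$ satisfy $f(\x)-f^*\leq2\mu\deg G$ for every $\mu>0$. For convergence it suffices to minimize $\phi_\mu$ on balls of radius $r$ with $r/\mu\to\infty$ (Theorem \ref{th-poly}). Both the constant $2$ and the condition on $r$ are optimal.
\end{itemize}

\section{Main results}

The following assumption is in force throughout.

\begin{assumption}
\label{ass1}
The function $f:\R^n\to\R$ is convex, the $g_j$ are $C^1$, the set $\K$ in (\ref{setk}) is compact and convex, and there is a point $\x_0\in\K^\circ$.
\end{assumption}

Let $D$ be the diameter of $\K$ and $\Sol$ the set of minimizers of $f$ on $\K$. Note that $\K^\circ\subset\ite\K$. Stationary points exist for every $\mu>0$, since the continuous function $\e^{-\phi_\mu/\mu}=G\,\e^{-f/\mu}$ attains a positive maximum on $\K$. In this notation, the result that we improve reads as follows.

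\begin{thm}[Lasserre \cite{lasserre1,lasserre2}]
\label{th-lasserre}
Let $f$ be $C^1$ and let (\ref{dege}) hold. Then $\Sol$ is the set of Karush--Kuhn--Tucker points of $\PP$, and it contains every accumulation point of stationary points of $\phi_\mu$ as $\mu\to0$.
\end{thm}

Our rates hold under a weaker form of (\ref{dege}).

\begin{assumption}
\label{ass2}
For each $j$ one has $g_j=\det\A_j$, where $\A_j$ is a $C^1$ map from $\R^n$ to the real symmetric matrices of size $n_j$. Every function $a$ in the family
\[
\F:=\{\x\mapsto\langle\vv,\A_j(\x)\vv\rangle:\ j=1,\ldots,m,\ \vv\in\R^{n_j},\ \|\vv\|=1\}
\]
is nonnegative on $\K$, and $\nabla a(\x)\neq0$ whenever $\x\in\K$ and $a(\x)=0$. We put $N:=\sum_jn_j$.
\end{assumption}

Condition (\ref{dege}) is the case $n_1=\cdots=n_m=1$, in which $\F=\{g_1,\ldots,g_m\}$ and $N=m$. Larger blocks cover nonlinear matrix inequalities, described by their principal minors. These violate (\ref{dege}) at every point of $\K$ where a block has corank at least two.

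A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We say that $\nabla a$ has modulus $\omega$ on $\K$ if $\|\nabla a(\x)-\nabla a(\y)\|\leq\omega(\|\x-\y\|)$ for all $\x,\y\in\K$. By uniform continuity, the gradients of the members of $\F$ always have a common modulus on $\K$. Define
\begin{equation}
\label{defR}
R(s):=\inf_{t>0}\,\Big\{\frac st+\omega(t)\Big\},\qquad s\geq0.
\end{equation}
Then $R$ is nondecreasing, $R(s)/s$ is nonincreasing, and $R(s)\to0$ as $s\to0$. Also $R(s)/s\to\infty$ as $s\to0$, because $R(s)/s\geq\min\{1/t_0,\omega(t_0)/s\}$ for every $t_0>0$. If $\omega(t)=Lt^\alpha$ then $R(s)$ is a constant multiple of $s^{\alpha/(1+\alpha)}$, and $R(s)=2\sqrt{Ls}$ for $\alpha=1$.

By the subgradient inequality, every $\epsilon$-stationary point $\x$ of $\phi_\mu$ satisfies
\begin{equation}
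\label{basic}
f(\x)-f(\y)\leq\mu\,\langle\bb(\x),\x-\y\rangle+\epsilon\|\x-\y\|\qquad\forall\,\y\in\K.
\end{equation}
The next two lemmas estimate the inner product in (\ref{basic}). The first is a one-sided version, on a convex set, of Glaeser's inequality \cite{glaeser} for nonnegative functions. It is our substitute for concavity.

\begin{lem}
\label{lem-glaeser}
Let $a$ be $C^1$ and nonnegative on $\K$, and let $\nabla a$ have modulus $\omega$ on $\K$. Then
\[
\langle\nabla a(\x),\x-\y\rangle\leq a(\x)+\|\x-\y\|\,R(a(\x))\qquad\forall\,\x,\y\in\K.
\]
\end{lem}

\begin{proof}
We may assume $\delta:=\|\x-\y\|>0$. Put $\w:=(\x-\y)/\delta$. For $0<t\leq\delta$ the point $\x-t\w$ is in $\K$, so
\[
0\leq a(\x-t\w)\leq a(\x)-t\langle\nabla a(\x),\w\rangle+t\,\omega(t).
\]
That is, $\langle\nabla a(\x),\w\rangle\leq a(\x)/t+\omega(t)$. For $t>\delta$, the same inequality at $\delta$ gives $\langle\nabla a(\x),\w\rangle\leq a(\x)/\delta+\omega(t)$. Hence
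\[
\langle\nabla a(\x),\w\rangle\leq a(\x)/\delta+a(\x)/t+\omega(t)\qquad\forall\,t>0.
\]
Take the infimum over $t$ and multiply by $\delta$.
\end{proof}

The second lemma is a uniform version of the argument by which Lasserre \cite{lasserre2} bounds the multipliers. It rests on his observation that, for a $C^1$ function $a\geq0$ on $\K$,
\begin{equation}
\label{inward}
\x\in\K,\ a(\x)=0,\ \nabla a(\x)\neq0\ \Longrightarrow\ \langle\nabla a(\x),\y-\x\rangle>0\quad\forall\,\y\in\ite\K.
\end{equation}
Indeed, $\x$ minimizes $a$ on the convex set $\K$, so the nonconstant affine function $\y\mapsto\langle\nabla a(\x),\y-\x\rangle$ is nonnegative on $\K$.

\begin{lem}
\label{lem-slater}
Let Assumption \ref{ass2} hold. For each $\x\in\K^\circ$ there are $a_1,\ldots,a_N\in\F$, depending on $\x$ and positive at $\x$, such that
\begin{equation}
\label{split}
G(\x)=\prod_{i=1}^Na_i(\x),\qquad\bb(\x)=\sum_{i=1}^N\frac{\nabla a_i(\x)}{a_i(\x)}.
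\end{equation}
Moreover, for each $\y\in\ite\K$ there are $\beta,\gamma>0$ such that
\begin{equation}
\label{test}
\langle\bb(\x),\y-\x\rangle\geq\gamma\sum_{i=1}^N\frac1{a_i(\x)}-N\beta\qquad\forall\,\x\in\K^\circ.
\end{equation}
\end{lem}

\begin{proof}
For $\x\in\K^\circ$ each $\A_j(\x)$ is positive definite. Let the $a_i$ be the members of $\F$ given by orthonormal bases of eigenvectors of these matrices. The numbers $a_i(\x)$ are then the eigenvalues, and (\ref{split}) follows from the formula $\partial_k\ln\det\A_j={\rm tr}(\A_j^{-1}\partial_k\A_j)$.

Fix $\y\in\ite\K$. By (\ref{inward}) and compactness of $\K$ and of the unit spheres, there is $\gamma>0$ such that $\langle\nabla a(\x),\y-\x\rangle\geq\gamma$ for all $a\in\F$ and $\x\in\K$ with $a(\x)\leq\gamma$. Let $M$ bound $|\langle\nabla a(\x),\y-\x\rangle|$ on $\F\times\K$, and put $\beta:=1+M/\gamma$. Whether or not $a(\x)\leq\gamma$, we get
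\[
\langle\nabla a(\x),\y-\x\rangle\geq\gamma-\beta\,a(\x)\qquad\forall\,a\in\F,\ \x\in\K.
\]
Apply this to $a_i$, divide by $a_i(\x)$, and sum over $i$.
\end{proof}

We call the data \emph{definable} if $\K$ and the restrictions to $\K$ of $f$ and the $g_j$ are definable in one o-minimal structure on the real field. We use the following standard facts \cite{dries,miller}. A definable family of nonempty sets has a definable selection. A definable function on $(0,1)$ has a limit in $[-\infty,+\infty]$ at $0$, and it is $C^1$ on some interval $(0,\mu_0)$, with definable derivative. If each of $f,g_1,\ldots,g_m$ is real analytic or semialgebraic, then the data are definable in the structure $\R_{\rm an}$. This structure is polynomially bounded: a positive definable function of $\mu$ is at least $\mu^p$ near $0$, for some $p$.

Here is the main theorem. Recall that under (\ref{dege}) it applies with $N=m$.

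\begin{thm}
\label{th-main}
Let Assumption \ref{ass2} hold, let $\omega$ be a common modulus on $\K$ of the gradients $\nabla a$, $a\in\F$, and let $R$ be as in (\ref{defR}).

{\rm (a)} There is a constant $C$ such that, for all $\mu\in(0,1]$ and $\epsilon\in[0,1]$, every $\epsilon$-stationary point $\x$ of $\phi_\mu$ satisfies
\begin{equation}
\label{rate}
f(\x)-f^*\leq N\mu+\big(C\,R(\mu)+\epsilon\big)\,\dist(\x,\Sol).
\end{equation}
In particular, $\Gamma_f(\mu)=o(R(\mu))$ as $\mu\to0$.

{\rm (b)} If the data are definable, then $\Gamma_f(\mu)\leq(N+o(1))\mu$.

{\rm (c)} If (\ref{dege}) holds, the $\nabla g_j$ are locally Lipschitz, and each set $\{\x:g_j(\x)\geq0\}$ is convex (as it is when $m=1$), then $\Gamma_f(\mu)\leq(m+o(1))\mu$.
\end{thm}

\begin{proof}
(a) Let $\Lambda$ bound the norms of the subgradients of $f$ at points of $\K$. Then $\|\mu\bb(\x)\|\leq\Lambda+1$. So (\ref{test}), with $\y=\x_0$, yields
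\[
\gamma\sum_{i=1}^N\frac{\mu}{a_i(\x)}\leq(\Lambda+1)D+N\beta.
\]
Hence there is $C_0\geq1$, independent of $\x$, $\mu$ and $\epsilon$, with
\begin{equation}
\label{lower}
a_i(\x)\geq\mu/C_0,\qquad i=1,\ldots,N.
\end{equation}
As $R(s)/s$ is nonincreasing and $R$ is nondecreasing, $R(a_i(\x))/a_i(\x)\leq C_0R(\mu)/\mu$. Let $\y$ be the point of $\Sol$ nearest to $\x$. By (\ref{split}) and Lemma \ref{lem-glaeser},
\[
\mu\langle\bb(\x),\x-\y\rangle\leq N\mu+\mu\|\x-\y\|\sum_{i=1}^N\frac{R(a_i(\x))}{a_i(\x)}\leq N\mu+NC_0R(\mu)\|\x-\y\|.
\]
With (\ref{basic}) this proves (\ref{rate}) for $C:=NC_0$.

Since $\dist(\x,\Sol)\leq D$, we get $\Gamma_f(\mu)\to0$. By compactness of $\K$, it follows that $\dist(\x,\Sol)\to0$ uniformly over the stationary points of $\phi_\mu$. Using (\ref{rate}) again, and $\mu=o(R(\mu))$, we obtain $\Gamma_f(\mu)=o(R(\mu))$.

(b) For $\x\in\K^\circ\subset\ite\K$, stationarity means that $f(\y)\geq f(\x)+\mu\langle\bb(\x),\y-\x\rangle$ for all $\y\in\K$. This is a definable condition on $(\mu,\x)$. So $\Gamma_f$ is definable, and there is a definable map $\mu\mapsto\x(\mu)$ such that $\x(\mu)$ is stationary for $\phi_\mu$ and
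\[
\Delta(\mu):=f(\x(\mu))-f^*\geq\Gamma_f(\mu)-\mu^2.
\]
On some interval $(0,\mu_0)$ both $\x(\cdot)$ and $\Delta$ are $C^1$. Fix $\mu$ in this interval. The vector $\xi:=\mu\bb(\x(\mu))$ is a subgradient of $f$ at $\x(\mu)$, so $s\mapsto\Delta(s)-\langle\xi,\x(s)\rangle$ is minimal at $s=\mu$. Therefore
\[
\Delta'(\mu)=\langle\xi,\x'(\mu)\rangle=\mu\,\frac{d}{d\mu}\ln G(\x(\mu)).
\]
Being definable, $\Delta'$ has a limit in $[-\infty,+\infty]$ at $0$. Moreover $\Delta(\mu)\to0$ by (a), and $\ln\mu\to-\infty$. Two applications of l'H\^opital's rule give
\begin{equation}
\label{hopital}
\lim_{\mu\to0}\frac{\Delta(\mu)}{\mu}=\lim_{\mu\to0}\Delta'(\mu)=\lim_{\mu\to0}\frac{\ln G(\x(\mu))}{\ln\mu}.
\end{equation}
By (\ref{split}) and (\ref{lower}) we have $G(\x(\mu))\geq(\mu/C_0)^N$, so the last limit is at most $N$.

(c) Choose $\mu_k\to0$ and stationary points $\x_k$ of $\phi_{\mu_k}$ such that $(f(\x_k)-f^*)/\mu_k$ tends to $\limsup_{\mu\to0}\Gamma_f(\mu)/\mu$. We may assume $\x_k\to\x^*$, and then $\x^*\in\Sol$ by (a). By (\ref{basic}),
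\[
\frac{f(\x_k)-f^*}{\mu_k}\leq\sum_{j=1}^m\frac{\langle\nabla g_j(\x_k),\x_k-\x^*\rangle}{g_j(\x_k)}.
\]
It is enough to show that each term is at most $1+o(1)$. The terms with $g_j(\x^*)>0$ tend to $0$. So let $g=g_j$ vanish at $\x^*$, and put $\w:=\x_0-\x^*$. By (\ref{inward}) there is $\gamma>0$ with $\langle\nabla g,\w\rangle\geq\gamma$ near $\x^*$. Hence, for large $k$, $g$ has a zero $\z_k=\x_k-t_k\w$ with $0<t_k\leq g(\x_k)/\gamma$. The point $\z_k$ minimizes $g$ on the convex set $\{g\geq0\}$, so $\langle\nabla g(\z_k),\z_k-\x^*\rangle\leq0$. If $L$ is a Lipschitz constant of $\nabla g$ near $\x^*$, then
\begin{align*}
\langle\nabla g(\x_k),\x_k-\x^*\rangle&\leq\langle\nabla g(\z_k),\x_k-\z_k\rangle+L\,t_k\|\w\|\,\|\x_k-\x^*\|\\
&=g(\x_k)+o(t_k)=(1+o(1))\,g(\x_k).\qedhere
\end{align*}
\end{proof}

Part (b) might suggest that more smoothness improves the rate in (a). It does not: that rate is optimal for every modulus, and it stays optimal in the class $C^\infty$.

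\begin{thm}
\label{th-sharp}
Let $\omega$ be a modulus, and let $\rho$ be any positive function with $\rho(\mu)\to0$ as $\mu\to0$. There is a problem $\PP$ with $n=m=2$ and $f$ linear, satisfying Assumption \ref{ass1} and (\ref{dege}), in which $\nabla g_1$ and $\nabla g_2$ have modulus $\omega$ on $\K$ and
\[
f(\x_k)-f^*\geq\rho(\mu_k)\,R(\mu_k)
\]
for some sequence $\mu_k\to0$ and some local minimizers $\x_k$ of $\phi_{\mu_k}$. If $\omega(t)=t$, so that $R(\mu)=2\sqrt\mu$, then $g_1$ and $g_2$ can be chosen $C^\infty$.
\end{thm}

\begin{proof}
We make the boundary of $\K$ very flat near a minimizer, and use $g_2$ to create small wells of the barrier along it.

\emph{Two functions of one variable.} For $k\geq1$ let $p_k:=4^{-k}$. The intervals $(p_k/2,2p_k)$ are disjoint. Let $\chi_k:\R\to[0,1]$ be $C^\infty$, supported in $(p_k/2,2p_k)$, and equal to $1$ near $[p_k,3p_k/2]$. Put
\[
W(t):=\int_0^{|t|}\omega(s)\,ds,\qquad h(u):=\sum_{k\geq1}\theta_k\,\chi_k(u)\,W(u-p_k).
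\]
Since $\omega$ is concave, $W'$ has modulus $2\omega$, and $\omega(t)\geq\omega(1)\min\{t,1\}$. So the derivative of $\chi_kW(\cdot-p_k)$ has modulus $C_k\omega$ for some constant $C_k$. Fix $\theta_k\in(0,1]$ tending to $0$ so fast that $h$ is $C^1$ and $h'$ has modulus $\omega$. If $\omega(t)=t$ then $W(t)=t^2/2$, and we can also make $h$ of class $C^\infty$. Note that $h\geq0$.

Let $\sigma$ be a convex $C^\infty$ function with $\sigma=0$ on $(-\infty,1/2]$ and $\sigma'=1$ on $[1,\infty)$. Thus $0\leq\sigma'\leq1$ and $\sigma(1)>0$. Choose $t_k\in(0,p_k/2]$ successively, so small that
\[
\mu_k:=t_k\,\omega(t_k)\qquad\mbox{and}\qquad\eta_k:=\theta_k\,\omega(t_k)/7
\]
satisfy
\begin{equation}
\label{choice}
\eta_k\leq p_k^k,\qquad\eta_k\leq\eta_{k-1}/2\ \ (k\geq2),\qquad\rho(\mu_k)\leq p_k\theta_k\sigma(1)/14.
\end{equation}
Let $F(u):=\sum_k\eta_kp_k\,\sigma(u/p_k)$. This function is nonnegative, nondecreasing and convex, $F(0)=0$, and $F$ is $C^\infty$ by the first condition in (\ref{choice}). The terms of index less than $k$ vanish for $u\leq2p_k$, so
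\begin{equation}
\label{slope}
F'(u)\leq2\eta_k\ \mbox{ for }u\leq2p_k,\qquad F'(2p_k)\geq\eta_k,\qquad F(p_k)\geq\eta_kp_k\sigma(1).
\end{equation}

\emph{The problem.} For $\x=(x_1,x_2)$ let
\[
f(\x):=x_2,\qquad g_1(\x):=x_2-F(x_1)-\sigma(\|\x\|^2/8),\qquad g_2(\x):=g_1(\x)+h(x_1).
\]
The function $g_1$ is concave and tends to $-\infty$ at infinity, and $g_2\geq g_1$. So $\K=\{g_1\geq0\}$ is compact and convex. Also $(0,1)\in\K^\circ$ and $f^*=0$. As $g_1$ is concave and positive somewhere, $\nabla g_1\neq0$ wherever $g_1=0$. If $g_2(\x)=0$ with $\x\in\K$, then $g_1(\x)=h(x_1)=0$; hence $h'(x_1)=0$ and $\nabla g_2(\x)=\nabla g_1(\x)\neq0$. Thus (\ref{dege}) holds.

On $\K$ both gradients have a constant multiple of $\omega$ as a modulus. Multiplying $g_1$ and $g_2$ by a small positive number gives the modulus $\omega$ itself. This only adds a constant to $\phi_\mu$, so we ignore that factor.

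\emph{The local minimizers.} In the disc $\|\x\|<2$ use the coordinates $u:=x_1$ and $s:=x_2-F(x_1)$. There
\[
\phi_\mu=F(u)+s-\mu\ln s-\mu\ln(s+h(u)).
\]
Fix $\mu=\mu_k$. For given $u$, the right-hand side is strictly convex in $s>0$. It is minimal at the solution $s(u)$ of $\mu/s+\mu/(s+h(u))=1$, which is $C^1$ in $u$ and satisfies $s(u)\leq2\mu$. The minimum value $\Phi(u)$ has derivative
\[
\Phi'(u)=F'(u)-\frac{\mu\,h'(u)}{s(u)+h(u)}.
\]
At $u=p_k+t_k$ we have $h(u)\leq\mu_k$ and $h'(u)=7\eta_k$, so $\Phi'(u)\leq2\eta_k-7\eta_k/3<0$ by (\ref{slope}). At $u=2p_k$ we have $h'(u)=0$, so $\Phi'(u)>0$. Hence $\Phi$ has a local minimizer $u_k\in(p_k+t_k,2p_k)$. The point $\x_k:=(u_k,F(u_k)+s(u_k))$ tends to $0$, so for large $k$ it lies in the disc and is a local minimizer of $\phi_{\mu_k}$.

Finally, taking $t=t_k$ in (\ref{defR}) gives $R(\mu_k)\leq2\omega(t_k)$. By (\ref{slope}) and (\ref{choice}),
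\[
f(\x_k)-f^*\geq F(p_k)\geq\frac{p_k\theta_k\sigma(1)}{7}\,\omega(t_k)\geq\rho(\mu_k)R(\mu_k).\qedhere
\]
\end{proof}

We now drop nondegeneracy. For $\y\in\K$ define
\[
\nu(\y):=\sup_{\x\in\K^\circ}\,\langle\bb(\x),\x-\y\rangle.
\]
For concave $g_j$ one has $\nu\leq m$. If $-\ln G$ is a self-concordant barrier for $\K$, then $\nu$ is at most its parameter; see Nesterov and Nemirovski \cite{nesterov}. What the log-barrier method needs is only that $\nu$ be finite inside $\K$. The idea of seeking the weakest qualification that makes limits of approximate stationary points optimal follows Andreani, Mart\'{\i}nez, Ramos and Silva \cite{andreani}, who found the analogous condition for approximate KKT sequences.

\begin{thm}
\label{th-exact}
For a representation $(g_j)$ of $\K$ as in Assumption \ref{ass1}, the following are equivalent.

{\rm (i)} $\nu(\y)<\infty$ for every $\y\in\ite\K$.

{\rm (ii)} For every convex $f$, if $\x_k$ is an $\epsilon_k$-stationary point of $\phi_{\mu_k}$ and $\mu_k,\epsilon_k\to0$, then all accumulation points of $(\x_k)$ minimize $f$ on $\K$.

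{\rm (iii)} $\Gamma_f(\mu)\to0$ as $\mu\to0$, uniformly over the linear functions $f=\langle\cc,\cdot\rangle$ with $\|\cc\|\leq1$.

If these conditions hold and each of $f,g_1,\ldots,g_m$ is real analytic or semialgebraic, then $\Gamma_f(\mu)=O(\mu)$.
\end{thm}

\begin{proof}
Assume (i). As a supremum of affine functions, $\nu$ is convex, hence continuous on $\ite\K$. For $t\in(0,1)$ let $\nu_t$ be its maximum on the compact set $(1-t)\K+t\x_0\subset\ite\K$. Apply (\ref{basic}) with $\y=(1-t)\x^*+t\x_0$, where $\x^*\in\Sol$. Every $\epsilon$-stationary point $\x$ of $\phi_\mu$ then satisfies
\[
f(\x)-f^*\leq\mu\,\nu_t+\epsilon D+t\,(f(\x_0)-f^*).
\]
Letting $\mu,\epsilon\to0$ and then $t\to0$ proves (ii). It also proves (iii), since there $f(\x_0)-f^*\leq D$.

Now suppose that $\nu(\y)=\infty$ for some $\y$, and that the closed ball of centre $\y$ and radius $r>0$ lies in $\K$. Take $\x_k\in\K^\circ$ with $0<\langle\bb(\x_k),\x_k-\y\rangle\to\infty$. Then $\mu_k:=1/\|\bb(\x_k)\|\to0$, and $\cc_k:=\mu_k\bb(\x_k)$ is a unit vector. For the objective $\langle\cc_k,\cdot\rangle$ the point $\x_k$ is stationary for $\phi_{\mu_k}$, and
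\[
\langle\cc_k,\x_k\rangle-\langle\cc_k,\y-r\cc_k\rangle\geq r.
\]
So (iii) fails. Along a subsequence, $\cc_k\to\cc$ and $\x_k\to\x^*$. For the fixed objective $f=\langle\cc,\cdot\rangle$, the point $\x_k$ is $\|\cc-\cc_k\|$-stationary for $\phi_{\mu_k}$, and $f(\x^*)\geq f(\y-r\cc)+r$. So (ii) fails too.

For the last claim, note that the proof of (\ref{hopital}) used only definability and $\Gamma_f(\mu)\to0$, which follows from (ii). Since $\R_{\rm an}$ is polynomially bounded, $G(\x(\mu))\geq\mu^p$ for some $p$ and all small $\mu$. The limit in (\ref{hopital}) is therefore at most $p$.
\end{proof}

Condition (i) can be verified one constraint at a time, so the three types below may be mixed freely.

\begin{prop}
\label{prop-classes}
The conditions of Theorem \ref{th-exact} hold if each $g=g_j$ is of one of the following types.

{\rm (a)} $g=\det\A_j$ with $\A_j$ as in Assumption \ref{ass2}; for instance, $g$ satisfies (\ref{dege}).

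{\rm (b)} $g$ is quasiconcave on $\K$ and positive on $\ite\K$.

{\rm (c)} $g$ is $C^2$, positive on some open convex set $\U\supset\ite\K$ and zero on $\partial\U$, and $\nabla g$ and $\nabla^2g$ do not both vanish at any point of $\K\cap\partial\U$.
\end{prop}

\begin{proof}
Fix $\y\in\ite\K$. We show in each case that $\langle\nabla g(\x),\x-\y\rangle/g(\x)$ is bounded above on $\K^\circ$. Summing over $j$ then gives $\nu(\y)<\infty$.

(a) This is the proof of (\ref{test}), applied to the single block $\A_j$.

(b) If $g(\x)\leq g(\y)$, then $g\geq g(\x)$ on the segment $[\x,\y]$, so the quotient is at most $0$. Otherwise it is at most $D\max_\K\|\nabla g\|/g(\y)$.

(c) Suppose that the quotient tends to $+\infty$ along a sequence $\x_k\to\x^*$. Then $g(\x^*)=0$. Since $\K\subset\overline\U$, we have $\x^*\in\K\cap\partial\U$. By (\ref{inward}) we must have $\nabla g(\x^*)=0$. So the quadratic form $Q(\vv):=\langle\vv,\nabla^2g(\x^*)\vv\rangle$ is not identically zero. Put $\w:=\y-\x^*$. We claim that $Q(\w)>0$.

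The set $\T:=\bigcup_{t>0}t(\U-\x^*)$ is an open convex cone that contains $\w$ but not $0$. If $\vv\in\T$, then $g(\x^*+s\vv)>0$ for small $s>0$. Hence $Q\geq0$ on $\T$. Next let $\vv\in\partial\T$ and $\delta>0$. Then $\vv+\delta\w\in\T$, so for small $s>0$ the point $\x^*+s(\vv+\delta\w)$ is in $\U$, while $\x^*+s\vv$ is not. Thus $g(\x^*+s(\vv+\delta_s\w))=0$ for some $\delta_s\in[0,\delta]$. Dividing by $s^2$ and letting $s\to0$ shows that $Q(\vv+\delta'\w)=0$ for some $\delta'\in[0,\delta]$. Letting $\delta\to0$, we find that $Q=0$ on $\partial\T$.

If $Q(\w)=0$, then $\w$ is a local minimizer of $Q$. So $\nabla^2g(\x^*)\w=0$, and $Q$ is constant on every line $\vv+\R\w$. For large $t$ both $t\w+\vv$ and $t\w-\vv$ are in $\T$, and so $\vv-t\w\notin\T$. Every such line therefore meets $\partial\T$, which forces $Q\equiv0$. This contradiction proves the claim.

For $t>1$ the point $\y+t(\x^*-\y)$ is outside $\overline\U$. So, for large $k$, the ray from $\y$ through $\x_k$ leaves $\U$ at a point $\z_k=\y+t_k(\x_k-\y)$ with $1<t_k\to1$. As $\z_k\to\x^*$ and $Q(\w)>0$, the restriction of $g$ to $[\x_k,\z_k]$ is convex for large $k$. Hence
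\[
0=g(\z_k)\geq g(\x_k)+(t_k-1)\langle\nabla g(\x_k),\x_k-\y\rangle.
\]
The quotient is then negative at $\x_k$, a contradiction.
\end{proof}

When (i) fails, stationarity is not enough. Global minimizers of $\phi_\mu$ are better behaved, as has been known since Fiacco and McCormick \cite{fiacco}. For polynomial representations we give an explicit bound, which also applies to minimizers on small balls. The tool is a known fact on weighted polynomials, from the theory of Mhaskar and Saff \cite{mhaskar}; see also \cite{totik}. We include its short proof.

\begin{lem}
\label{lem-mrs}
Let $q\neq0$ be a univariate polynomial of degree at most $d$, where $d\geq1$, and let $M:=\max_{0\leq u\leq2d}|q(u)|\e^{-u}$. Then $|q(u)|\e^{-u}<M$ for all $u>2d$.
\end{lem}

\begin{proof}
For complex $\zeta\neq0$ let $u(\zeta):=d\,(1+(\zeta+\zeta^{-1})/2)$. The function $H(\zeta):=\zeta^dq(u(\zeta))\,\e^{-d(1+\zeta)}$ extends to an entire function. If $|\zeta|=1$ then $u(\zeta)=d(1+{\rm Re}\,\zeta)\in[0,2d]$, so $|H(\zeta)|\leq M$. By the maximum principle, $|H|\leq M$ on the unit disc. Any $u>2d$ equals $u(\e^{-s})$ for some $s>0$, and then
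\[
|q(u)|\,\e^{-u}=|H(\e^{-s})|\,\e^{d(s-\sinh s)}<M.\qedhere
\]
\end{proof}

\begin{thm}
\label{th-poly}
Let the $g_j$ be polynomials, subject only to Assumption \ref{ass1}, and let $d:=\sum_j\deg g_j$. Let $\mu,r>0$, and suppose that $\x\in\K^\circ$ minimizes $\phi_\mu$ on $\{\y\in\K:\|\y-\x\|\leq r\}$. Then
\[
f(\x)-f^*\leq2d\mu\,\max\{1,\,D/r\}.
\]
In particular, every global minimizer of $\phi_\mu$ satisfies $f(\x)-f^*\leq2d\mu$.
\end{thm}

\begin{proof}
We may assume $f(\x)>f^*$. Take $\x^*\in\Sol$, and put $\tau:=\min\{1,r/D\}$ and $\z:=\x+\tau(\x^*-\x)$. By convexity,
\[
\ell:=\frac{f(\x)-f(\z)}{\mu}\geq\frac{\tau\,(f(\x)-f^*)}{\mu}>0.
\]
So it suffices to prove $\ell\leq2d$. Let $\y(u):=\z+(u/\ell)(\x-\z)$ and $q(u):=G(\y(u))$. The polynomial $q$ has degree at most $d$, and $q(\ell)>0$. For $u\in[0,\ell]$ we have $\y(u)\in\K$, $\|\y(u)-\x\|\leq r$ and $f(\y(u))\leq f(\z)+\mu u$. Since $\x$ maximizes $G\e^{-f/\mu}$ on this segment,
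\[
0\leq q(u)\,\e^{-u}\leq G(\y(u))\,\e^{(f(\z)-f(\y(u)))/\mu}\leq G(\x)\,\e^{(f(\z)-f(\x))/\mu}=q(\ell)\,\e^{-\ell}.
\]
If $\ell>2d$, this contradicts Lemma \ref{lem-mrs}.
\end{proof}

\subsection{Discussion}

Theorems \ref{th-main} and \ref{th-sharp} show what is lost with concavity. Under (\ref{dege}), the worst-case behaviour of $\Gamma_f(\mu)$ is as follows.
\[
\begin{array}{l|l}
\mbox{data}&\Gamma_f(\mu)\\ \hline
g_j\in C^1&\mbox{tends to $0$, arbitrarily slowly}\\
g_j\in C^{1,\alpha},\ 0<\alpha\leq1&o(\mu^{\alpha/(1+\alpha)})\\
g_j\in C^k,\ 2\leq k\leq\infty&o(\sqrt\mu)\\
f,g_j\mbox{ analytic or semialgebraic}&\leq(m+o(1))\mu
\end{array}
\]
No line can be improved. For the first, let $\psi>0$ tend to $0$ with $\mu$, and apply Theorem \ref{th-sharp} with $\rho=\sqrt\psi$ and a modulus $\omega\geq\sqrt\psi$ near $0$. Since $R(\mu)\geq\min\{1,\omega(\mu)\}$, this gives $\Gamma_f(\mu_k)\geq\psi(\mu_k)$ for large $k$. For the last, take $n=m$, $g_j=x_j(1-x_j)$ and $f=\sum_jx_j$, whose stationary point has $x_j=\mu+O(\mu^2)$.

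With Lipschitz gradients, slow convergence needs two ingredients. Some set $\{g_j\geq0\}$ must be nonconvex, by Theorem \ref{th-main}(c); condition (\ref{dege}) allows this even for an active constraint. And $f$ must be flat near $\Sol$: if $f-f^*\geq\kappa\,\dist(\cdot,\Sol)^2$ on $\K$ for some $\kappa>0$, then (\ref{rate}) gives $\Gamma_f(\mu)=O(\mu+R(\mu)^2)$, which is $O(\mu)$ in this case.

Lemma \ref{lem-glaeser} also provides a certificate that needs no qualification. If the $\nabla g_j$ are $L$-Lipschitz on $\K$, then by (\ref{basic}) every $\epsilon$-stationary point satisfies
\begin{equation}
\label{certificate}
f(\x)-f^*\leq m\mu+D\Big(\epsilon+2\mu\sum_{j=1}^m\sqrt{L/g_j(\x)}\Big).
\end{equation}
So stationary points $\x_\mu$ approach $\Sol$ whenever $g_j(\x_\mu)/\mu^2\to\infty$ for every $j$.

Basu and Mohammad-Nezhad \cite[Example 5]{basu} exhibit a central path that converges to a non-minimizer on a nonconvex set. The same can happen on a disc, with (\ref{dege}) failing at a single point.

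\begin{ex}
\label{ex1}
Let $n=2$, $m=1$, $g(\x):=\|\x\|^2(x_2-\|\x\|^2)$ and $f(\x):=(4x_1+7x_2)/5$. Then $\K$ is the disc $\{x_2\geq\|\x\|^2\}$, and $0\notin\Sol$. We have
\[
\mu^{-1}\phi_\mu(\mu\z)+3\ln\mu=f(\z)-\ln\|\z\|^2-\ln(z_2-\mu\|\z\|^2).
\]
For $\mu=0$ the right-hand side has zero gradient at $\z=(2,1)$, and its Hessian there is the positive definite matrix
\[
\frac1{25}\begin{pmatrix}6&8\\8&19\end{pmatrix}.
\]
By the implicit function theorem and continuity of the Hessian, there are $c>0$ and, for all small $\mu$, points $\x_\mu=\mu\,(2,1)+O(\mu^2)$ that minimize $\phi_\mu$ on the ball of radius $c\mu$ around $\x_\mu$. They converge to the non-minimizer $0$.

This shows that three of our conditions are sharp. In Theorem \ref{th-poly}, a radius $r$ of order $\mu$ does not give convergence. In Proposition \ref{prop-classes}(c), zeros of order three cannot be allowed. And with $g_1=\|\x\|^2$ and $g_2=x_2-\|\x\|^2$, which define the same barrier, we see that the condition $g_j(\x_\mu)/\mu^2\to\infty$ after (\ref{certificate}) cannot be relaxed to $g_j(\x_\mu)\geq\mu^2$.
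\end{ex}

\begin{ex}
\label{ex2}
The constant $2$ in Theorem \ref{th-poly} cannot be lowered. Let $H_p$ be the Hermite polynomial of odd degree $p$, and $\zeta_p$ its largest zero. Then $H_p(\sqrt x)^2=xP(x)^2$ for a polynomial $P$ whose zeros all lie in $(0,\zeta_p^2]$. For $\beta>\zeta_p^2$ take $n=m=1$, $f(x):=x$ and
\[
g(x):=xP(x)^2(1-x/\beta).
\]
Here $\K=[0,\beta]$, $f^*=0$ and $d=p+1$. The minimizers of $\phi_1$ are the maximizers of $g(x)\e^{-x}$ on $\K$. As $\beta\to\infty$ they approach the maximizers of $H_p(\sqrt x)^2\e^{-x}$ on $[0,\infty)$. These exceed $\zeta_p^2$, because the successive local maxima of $|H_p(t)|\e^{-t^2/2}$ increase on $t\geq0$ \cite[\S7.6]{szego}. Finally $\zeta_p^2=(2+o(1))p$ \cite[\S6.32]{szego}. So the ratio $(f(x)-f^*)/(d\mu)$ at a global minimizer of $\phi_\mu$ can be arbitrarily close to $2$.
\end{ex}

We end with two limitations. Theorem \ref{th-exact} shows that (i) is necessary when stationary points are computed inexactly, or when convergence is required uniformly in the objective. We do not claim that it is necessary for exact stationary points of each fixed objective taken separately. Also, our bounds measure the quality of a stationary point, and not the work needed to find one.

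\end{document}
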